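# How Much Must Rational Agents Know to Color a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afek, Mansour, Rafaeli and Sulamy left open whether rational agents, each preferring one color and able to pose as several agents, can color a network in equilibrium without knowing its size $n$. We answer this question in their synchronous model, with preferences uniform over $c$ colors.

On rings they can: for $c\ge6$, one protocol is an equilibrium for every prior on $n$. In general 2-connected networks this fails. For every $c$ there is a constant $C$ such that every prior on sizes $n\ge4$ whose support contains an interval $[\alpha,C\alpha]$ extends to a prior on networks under which no protocol is a Bayes–Nash equilibrium, even up to a small constant error.

We then determine what restores equilibrium. Given bounds $\alpha\le n\le\beta$, an ex post equilibrium exists if $\beta\le2\alpha-1$. None exists if $\beta\ge2\alpha+17$, provided $\alpha\ge7$ and $c\ge1000$. For polynomial-time agents, a protocol that needs no knowledge of $n$ and is an equilibrium up to negligible gain exists if and only if one-way functions exist, both against non-uniform adversaries.

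## 1 Introduction

Coloring is the standard example of a distributed problem that needs no global information. A solution can be checked edge by edge, and obedient processors can find one without learning how large the network is.

Now suppose that the processors are rational. For example, they may be radio stations, each of which wants a particular frequency. A station can lie about its coins and its preference. It can also *duplicate*, that is, simulate a whole sub-network and show a different member of it to each neighbor.

Afek, Mansour, Rafaeli and Sulamy [1] showed that duplication makes knowledge of the network size $n$ a resource. Without it, Knowledge Sharing has no equilibrium, and the same is true of fair Leader Election [3]. For Coloring they gave an equilibrium when $n$ is known exactly, and another on rings for certain priors with finite support. They left the case of unknown $n$ open.

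This case decides whether their phenomenon belongs to global problems or reaches local ones too. The known impossibility proofs attack a value on which the whole network must agree. Coloring has no such value and no fairness requirement. A protocol may use any number of colors, favor any agents it likes, and use the losers to punish suspects.

We show that Coloring nevertheless needs global knowledge or cryptography, although not on rings. Table 1 lists the results. There $c$ is the number of colors that an agent might prefer, and $C$ depends only on $c$.

| Networks | Knowledge of $n$ | Setting | Result |
|---|---|---|---|
| Rings | None | Bayesian, $c\ge6$ | Equilibrium (Theorem 3.1) |
| 2-connected | Prior $\sigma$ on $n\ge4$ with support containing $[\alpha,C\alpha]$ | Bayesian, any $c$ | Impossible for some prior on networks with size distribution $\sigma$ (Theorem 4.1) |
| 2-connected | $\alpha\le n\le\beta$, $\beta\le2\alpha-1$ | Ex post, any $c$ | Equilibrium (Theorem 3.2) |
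| 2-connected | $\alpha\le n\le\beta$, $\beta\ge2\alpha+17$, $\alpha\ge7$ | Ex post, $c\ge1000$ | Impossible (Theorem 5.1) |
| 2-connected | None | Polynomial time, any $c$ | Equivalent to one-way functions (Theorem 5.2) |

*Table 1: Equilibria and impossibility results for Coloring.*

The main result is Theorem 4.1. Its proof turns the protocol's defenses against it. We construct a gadget, called a *wire*, whose end node cannot reliably be kept off a given color by anything outside the gadget. Every equilibrium must provide this protection, because the entire outside might be one cheater. An agent in a complete bipartite graph can then show a fake wire to each neighbor. After logarithmically many agents on one side have done so, the other side almost never gets the color. A telescoping choice of prior makes this duplication profitable even for an agent that knows neither the network nor its side.

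### 1.1 Related Work

Protocols for networks of rational agents were introduced by Abraham, Dolev and Halpern [3] and developed in [4, 6, 7]. Duplication, also called a Sybil attack [8], was studied in this setting in [1, 2, 5]. An early version of [1] stated an impossibility result for Coloring, argued on rings [2, Theorem 3.3], but the full version lists the question as open. Theorem 3.1 shows that rings cannot give such a result when preferences are uniform over at least six colors.

Collet, Fraigniaud and Penna [9] proved that equilibria exist for greedily constructible local tasks. Salevemula and Pai [10] gave equilibria for maximal independent set. In both models neighbors observe an agent's actual label, so it cannot show them different labels. In the model of [1], which we use, it can.

Our product lemma is a network form of parallel repetition for interactive proofs [11]. Its proof uses the conditional sampling strategy of [12] and, like [13], Hölder's inequality. Haitner and Omri [14] made such a strategy efficient in the absence of one-way functions, in order to attack coin flipping. The two ways in which we draw a common random order are only tools here. One adapts the simultaneous disclosure used on rings in [1], and the other is the familiar use of commitments, as in [3].

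## 2 Model

A *network* is a simple 2-connected graph $G$ on $n=|G|$ nodes, together with a port numbering. Each node is an agent. Communication is synchronous, and the messages of a round depend only on earlier rounds. An agent starts with its id, its degree and a preferred color in $[c]=\{1,\dots,c\}$. It has private coins and, except in Section 5.2, unlimited computational power. We call color 1 *red*.

Each agent outputs once, either a positive integer or $\bot$. In the latter case it *aborts*. The outcome is *legal* if all agents output colors and adjacent agents output different ones. An agent has utility 1 if the outcome is legal and it has its preferred color, and utility 0 otherwise.

A *deviation* is an arbitrary strategy for one agent, the *cheater*. The other agents are *honest*. The cheater may simulate any graph of fake agents behind its ports. It still outputs one color, and legality is judged in the real network.

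As in [1], we disregard collisions of ids. More precisely, our algorithms work for every assignment of distinct ids, even if the cheater knows it. In the lower bounds, ids are independent samples from one large range. Those proofs involve finitely many networks and tolerate an error $\epsilon$, which absorbs the probability of a collision.

### 2.1 Priors and Equilibrium

Under a *prior* $\mu$ on networks, an agent believes that $G\sim\mu$, that it occupies a uniformly random node, and that preferences are independent and uniform in $[c]$. The *size distribution* $\sigma$ of $\mu$ is the distribution of $|G|$. Following [1], $\sigma$ has *infinite support* if its support contains all sufficiently large integers.

**Definition 2.1 (Bayesian equilibrium).** A protocol, which may depend on $\mu$, is an *$\epsilon$-equilibrium for $\mu$* if:

1. in every network of the support, the honest outcome is legal with probability at least $1-\epsilon$;
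2. given its degree and preference, no agent can raise its expected utility by more than $\epsilon$ by deviating.

Let $U(G,v)$ be the expected utility of node $v$ in an honest execution on $G$, given that $v$ prefers red. Let $U^D(G,v)$ be the same quantity when $v$ uses deviation $D$. Condition 2 gives, for every degree $d$ and every $D$,

$$\sum_G\frac{\mu(G)}{|G|}\sum_{v\in G:\ \deg v=d}\big(U^D(G,v)-U(G,v)-\epsilon\big)\le0. \tag{1}$$

**Definition 2.2 (Ex post equilibrium).** A protocol is an *ex post $\epsilon$-equilibrium on $[\alpha,\beta]$* if, for every network with $\alpha\le n\le\beta$ and every vector of preferences, the honest outcome is legal with probability at least $1-\epsilon$ and no deviation gains more than $\epsilon$.

We omit $\epsilon$ when it is 0. An ex post equilibrium is an equilibrium for every prior with sizes in $[\alpha,\beta]$.

## 3 Algorithms

In our algorithms an agent aborts when an expected message is missing or malformed. To *compare* a value, it sends the value to all its neighbors and aborts unless it receives the same value from each of them in that round. If $v$ is the cheater, $G-v$ is connected. So after a comparison either all honest agents hold the same value, or one has aborted and the cheater's utility is 0.

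Both algorithms start with **Map**, a variant of Wake-Up [4]. In round 1 neighbors exchange ids. Each agent then floods a *record* containing its id, its neighbors' ids and, optionally, its preference. Once it holds a record for every id mentioned in its records, it lets $G'$ be the graph they describe and sets $N=|G'|$. It aborts unless this happens by round $N+1$, there is one record per id, and the records, including its own, consistently describe a simple 2-connected graph. In round $N+2$ it compares the set of records.

An honest execution gives $G'=G$. If $v$ cheats and the honest agents all complete Map, they hold the same $G'$ and are distinct nodes of it. The neighbors in $G'$ of an honest agent $u$ are its true honest neighbors and, if $u$ is adjacent to $v$, one further node $e(u)$. If $e(u)$ is itself honest, then it too is adjacent to $v$, by symmetry of adjacency.

### 3.1 Coloring in a Ring

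Priority on each edge is decided by a coin, as in the Orientation protocol of [1]. A cheater can influence an agent that has priority over it only when the edges form a directed cycle. The losers' random colors make that case unattractive.

**Algorithm 1.**

1. Run Map without preferences.
2. The endpoints of each edge exchange random bits in one round. The edge points to the larger id if their XOR is 1, and to the smaller id otherwise.
3. Every source and every sink sends "stop", which is relayed for $N$ rounds. Each agent compares whether it sent or heard "stop". If it did neither, it returns to step 2.
4. Wait for a color in $[c]$ from each in-neighbor. Take the preferred color if no in-neighbor has it. Otherwise take a uniformly random color in $[c]$ that no in-neighbor has. Send the color to the out-neighbors and output it.

**Theorem 3.1.** *For $c\ge6$, Algorithm 1 is an equilibrium for every prior on rings. For $3\le c\le5$ the same holds for priors that exclude $n=4$.*

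*Proof.* Fix $n$ and an agent $v$, which we may assume prefers red. An honest execution reaches step 4 with probability 1, with a uniformly random acyclic orientation, and its outcome is legal.

An honest agent with a uniform preference takes a uniform color among those its in-neighbors lack. Along a directed path, the colors of agents with one in-neighbor therefore follow the simple random walk on the complete graph $K_c$. Its $k$-step return probability is

$$R_k=\frac1c+\frac{c-1}{c}\Big(\frac{-1}{c-1}\Big)^k.$$

Each neighbor of $v$ is an in-neighbor with probability $1/2$, and is then red with probability $1/c$. So the honest utility of $v$ is

$$U=1-\frac1c+\Pr[v\text{ is a sink and both its neighbors are red}].$$

Let $n$ be even. The probability that $v$ is a sink exceeds $1/4$. Given such an orientation, follow the edges backwards from each neighbor of $v$ to a source. If the two sources differ, the neighbors' colors are independent. If they coincide, then by reversibility both neighbors are red with probability $R_{n-2}/c\ge1/c^2$. Hence $U\ge1-1/c+1/(4c^2)$ for even $n$, and $U\ge1-1/c$ for odd $n$.

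Now let $v$ cheat. In each execution of step 2, the $n$ real edges, as seen by their honest endpoints, get independent uniform directions. Nothing before step 4 depends on the honest preferences. There are two cases.

*The orientation is acyclic.* It has a source and a sink, one of which is honest. So all honest agents proceed to step 4, or one aborts. The cheater cannot affect the colors of its in-neighbors, and it fails if one of them is red. Its conditional expected utility is at most $U$.

*The orientation is a directed cycle.* The cheater may cause either a repetition or a move to step 4. In step 4, if it sends its out-neighbor a color other than red, that neighbor becomes red with probability $1/(c-1)$, and the utility is less than $U$. If it sends red, its utility is at most

$$1-R_{n-1}=1-\frac1c+\frac{(-1)^n}{c(c-1)^{n-2}}.$$

This is at most $U$ when $n$ is odd or $(c-1)^{n-2}\ge4c$. The latter holds for $c\ge6$, $n\ge4$, and for $c\ge3$, $n\ge6$.

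Summing over the repetition at which the honest agents leave the loop bounds the cheater's expected utility by $U$. ∎

### 3.2 Coloring in General Graphs

Here agents know that $\alpha\le n\le\beta$. We identify $\mathbb Z_{N!}$ with the orders of the nodes of $G'$.

**Algorithm 2.**

1. Run Map with preferences. Abort if $N>\beta$.
2. *Draw an order.*
   - (a) For each subtree $X$ of $G'$ with $\alpha-1$ nodes, the member with the least id picks a uniform $\xi_X\in\mathbb Z_{N!}$. During $N$ rounds, $\xi_X$ is passed along the edges of $X$ to the other members.
   - (b) In one round, every agent sends all pairs $(X,\xi_X)$ that it holds to all its neighbors. It aborts unless it now has a value for each $X$ containing itself or a neighbor.
   - (c) Flood the pairs for $N$ rounds, keeping the first value obtained for each $X$ and breaking ties by port. Compare the resulting table and set $\pi=\sum_X\xi_X$.
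3. *Color $G'$ locally.* In the order $\pi$, a node *wins* if no earlier winning neighbor has the same preference. Winners get their preferred colors. Then the other nodes, in order, get the least color unused by their neighbors. Each agent outputs its own color.

**Theorem 3.2.** *If $3\le\alpha\le\beta\le2\alpha-1$, then Algorithm 2 is an ex post equilibrium on $[\alpha,\beta]$, for every $c$.*

*Proof.* The honest outcome is always legal. Let $v$ be a cheater that prefers red, and fix any history in which the honest agents complete Map. Let $R$ be the set of honest agents that prefer red, and let $S\subseteq R$ consist of those adjacent to $v$. The cheater has utility 1 only if no node of $S$ wins in $G'$. Two claims complete the proof.

**Claim 1.** *For every set $\mathcal E$ of orders, the probability that no honest agent aborts and $\pi\in\mathcal E$ is at most $|\mathcal E|/N!$.*

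Fix a subtree $X_0$ of the real graph $G-v$ with $\alpha-1$ nodes. Every other subtree $X$ in step 2 meets $X_0$ or is adjacent to it in $G'$. Otherwise the remaining nodes would separate them, and 2-connectivity would give $N\ge2(\alpha-1)+2>\beta$.

So by the end of step 2(b), for each $X$, a fixed member of $X_0$ holds a value for $X$ or has aborted. If no honest agent aborts, these are the values that all honest agents use. The cheater's messages up to and including step 2(b) are independent of $\xi_{X_0}$. Hence so are the values held for $X\ne X_0$. Adding $\xi_{X_0}$ makes the sum uniform, which proves the claim.

**Claim 2.** *Under uniformly random orders, $\Pr_{G'}[\text{no node of }S\text{ wins}]\le\Pr_G[v\text{ wins}]$.*

Generate the orders from independent uniform times $\tau(x)\in[0,1]$, and condition on the times of the honest agents. Let $J$ be the set of winners when the process is run on $G[R\setminus S]$ alone. Call a node of $S$ *free* if it has no earlier neighbor in $J$. Let $\tau^*$ be the least time of a free node, or 1 if there is none.

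Suppose $\tau(v)<\tau^*$ in $G$. By induction on time, before $\tau(v)$ no node of $S$ wins and the winners in $R\setminus S$ are those of $J$. So $v$ wins with probability at least $\tau^*$.

Suppose no node of $S$ wins in $G'$. The nodes of $R\setminus S$ have the same neighbors in both graphs, so the winners among them are exactly $J$. The earliest free node $u$, if there is one, must therefore lose to $e(u)$. This node is not honest, since otherwise it would be a winner in $S$. Its time is thus still uniform, and is less than $\tau(u)=\tau^*$ with probability $\tau^*$. This proves the claim and the theorem. ∎

## 4 Impossibility With No Knowledge

**Theorem 4.1.** *For every $c\ge1$ there are $C$ and $\epsilon>0$ with the following property. Let $\sigma$ be a distribution on integers $n\ge4$ whose support contains all integers in $[\alpha,C\alpha]$ for some positive integer $\alpha$. Then there is a prior $\mu$ on networks, with size distribution $\sigma$, for which Coloring has no $\epsilon$-equilibrium. In particular, this holds for every $\sigma$ on $n\ge4$ with infinite support.*

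We first prove a product bound that holds for every protocol. We then define the prior, show that wires resist outside control, and exhibit the profitable duplication.

### 4.1 Separated Groups

An *environment* for a set $H$ of honest nodes is a strategy that controls the far ends of all edges leaving $H$ for a bounded number of rounds. Its messages in a round depend only on earlier rounds. It *achieves* a condition on the outputs of $H$ if, when it stops, all nodes of $H$ have output and the condition holds.

**Lemma 4.2.** *Consider an honest execution in which different nodes have independent ids, preferences, port orders and coins. Let $H_1,\dots,H_k$ be disjoint sets of nodes with no edges between them. Let $E_i$ be a condition on the outputs of $H_i$ that no environment achieves with probability greater than $q_i$. Then $\Pr[E_1\wedge\dots\wedge E_k]\le q_1\cdots q_k$.*

*Proof.* Fix $T$. Let $E$ be the event that all the conditions are met by round $T$, and let $p=\Pr[E]$. It suffices to bound $p$ for each $T$, and we may assume $p>0$.

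View $H_i$ as party $i$ and the remaining nodes as party 0. Write the execution as a sequence $\omega$ of *moves*. In each round, party 0 moves first, listing its messages to all the $H_i$. Then parties $1,\dots,k$ list their outgoing messages. After round $T$, each of the parties $1,\dots,k$ lists its outputs.

By independence, the distribution of $\omega$ factors as $P=h_0h_1\cdots h_k$. Here $h_i(\omega)$ is the product of the probabilities of party $i$'s moves, each conditioned on what that party sent and received in earlier rounds.

Let $Q=P(\cdot\mid E)$, and let $\tilde Q$ be any distribution within total variation distance $\zeta$ of $Q$. By the chain rule, $\tilde Q=g_0g_1\cdots g_k$, where $g_i$ collects the probabilities of party $i$'s moves given all previous moves. Conditional rules are defined arbitrarily after prefixes of probability zero. Put

$$P_i=h_i\prod_{j\ne i}g_j\qquad(0\le i\le k).$$

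Each $P_i$ is a probability distribution. For $i\ge1$ it is produced by the environment for $H_i$ that samples all the other parties' moves by the rules of $\tilde Q$. This environment is allowed, because party 0 moves first in each round. So $P_i(E)\le q_i$ for $i\ge1$, and $P_0(E)\le1$.

On $E$ we have $\prod_{i=0}^kP_i=P\tilde Q^k=pQ\tilde Q^k$. Hölder's inequality gives

$$\prod_{i=0}^kP_i(E)^{\frac1{k+1}}\ \ge\ \sum_{\omega\in E}\big(pQ(\omega)\tilde Q(\omega)^k\big)^{\frac1{k+1}}\ \ge\ p^{\frac1{k+1}}\sum_{\omega\in E}\min\{Q(\omega),\tilde Q(\omega)\}.$$

The last sum is at least $1-\zeta$, so

$$\prod_{i=1}^kP_i(E)\ge p\,(1-\zeta)^{k+1}. \tag{2}$$

Taking $\tilde Q=Q$ proves the lemma. ∎

We will use (2) with $\zeta>0$ in Section 5.2.

### 4.2 The Prior

Set $\delta=1/(32c)$ and $\rho=1-8\delta$. Let $m\ge5$ be a large odd integer, to be chosen as a function of $c$, and let $r=\lceil2\ln m/\ln(1/\rho)\rceil$. Then $m\rho^r\le1/m$, and $2\le r<m$ for large $m$. Let $t$ be the least multiple of $32c$ that is at least $\max\{\alpha,2c/\delta^3\}$. Put $s=\delta t$ and $K=2(s+t)$.

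**The networks $\Gamma_1$ and $\Gamma_2$.** Take a clique on $K$ nodes and divide it into pairs. Join each pair by an additional path, called an *ear*. A *short* ear has one inner node and a *long* ear has two. The network $\Gamma_1$ has $s$ short and $t$ long ears. The network $\Gamma_2$ has $s-1$ short and $t+1$ long ears. Clique nodes have degree $K$, and inner nodes have degree 2.

At a clique node, port 1 leads to the ear and the other ports are in uniformly random order. At an inner node of a long ear, port 1 leads to the clique. The ports of the inner node of a short ear are fixed arbitrarily.

**The wire.** In $\Gamma_1$, let $\ell$ be the inner node of a short ear and let $z$ be the node on its port 2. Cut the edge $\ell z$, leaving two loose ends. The result is a *wire*, with its *front* at $\ell$ and its *back* at $z$. It has two properties.

- **(W1)** Joining the two ends gives $\Gamma_1$. There are $s$ nodes of $\Gamma_1$ that can play the role of $z$.
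- **(W2)** Attaching the back to port 1 and the front to port 2 of a new node gives $\Gamma_2$. Each of the $2(t+1)$ inner nodes of long ears of $\Gamma_2$ can play the role of the new node.

**The networks $G_0,\dots,G_r$.** Take the complete bipartite graph with sides $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$. Subdivide the edge $a_mb_m$ by $\alpha$ new nodes, and call the result $G_0$. To obtain $G_j$, replace every edge $a_ib$ with $i\le j$ by a wire whose back is attached to $a_i$ and whose front is attached to $b$. Nodes outside the wires have independent, uniformly random port orders.

All these networks are 2-connected. A wire has $3s+4t$ nodes, so their sizes lie in $[\alpha,C\alpha]$ for some $C$ depending only on $c$.

**The weights.** Let

$$\lambda_0=\frac12,\qquad \lambda_j=\prod_{i=1}^j\frac1{1-\rho^i}\quad(1\le j<r),\qquad\lambda_r=\frac18.$$

The infinite product converges, so all $\lambda_j$ are bounded by a constant $\Lambda$ depending only on $c$. Set $w(\Gamma_2)=1$, $w(\Gamma_1)=\delta$ and $w(G_j)=\gamma\lambda_j$, where $\gamma$ is chosen so that $\sum_jw(G_j)|G_j|=\delta$.

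Give each of these networks mass $\mu(G)=\theta\,w(G)|G|$, spread over its port numberings as described. Take $\theta>0$ so small that the mass placed on each size $n$ is at most $\sigma(n)$. Put the rest of $\sigma(n)$ on $K_4$ if $n=4$, and on the square of the $n$-cycle if $n\ge5$.

The size distribution is now $\sigma$. The networks added last have only degrees 3 and 4. So for $d\in\{2,K,m\}$, inequality (1) involves only $\Gamma_1,\Gamma_2,G_0,\dots,G_r$, with weights $w$.

### 4.3 Wires Resist Outside Control

For the rest of this section, assume that the protocol is an $\epsilon$-equilibrium for $\mu$, with $\epsilon\le\delta^3/3$. For a set $X$ of nodes, let $Y_X$ count the nodes of $X$ that prefer red and output red, with $Y_X=0$ if the outcome is illegal. Then

$$\sum_{v\in X}U(G,v)=c\,\mathbb E[Y_X]. \tag{3}$$

This sum is at most $c$ for a clique. For two adjacent nodes it is at most $c(1-(1-1/c)^2)=2-1/c$.

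Say that a wire *yields* if it is properly colored and its front node $\ell$ is not red.

**Lemma 4.3.** *No environment makes a wire yield with probability greater than $1-11\delta$.*

*Proof.* Fix an environment. Let $x$ be the probability that the wire yields and $z$ is not red. Let $y$ be the probability that it yields and $z$ is red.

*Bounding $x$.* An agent of degree 2 deviates by running the environment, treating port 1 as the back and port 2 as the front. It then outputs red. By (W2), each of the $2(t+1)$ inner nodes of long ears of $\Gamma_2$ gets utility at least $x$. By (3), their honest utilities sum to at most $(t+1)(2-1/c)$.

All other nodes of degree 2 have total weight at most $(s-1)+\delta(s+2t)+\delta\le4\delta t$, and each loses at most 1. So (1) gives

$$x\le1-\frac1{2c}+\epsilon+2\delta(1+\epsilon)\le1-13\delta.$$

*Bounding $y$.* An agent of degree $K$ deviates by simulating an honest node of degree $K$, with a fresh id and preference, on ports $2,\dots,K$. It places the environment between port 1 of the simulated node (the back) and its own real port 1 (the front). It then outputs red. By (W1), $s$ nodes of $\Gamma_1$ get utility at least $y$.

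The honest utilities in each of the cliques of $\Gamma_1$ and $\Gamma_2$ sum to at most $c$. The nodes of $G_0,\dots,G_r$ have total weight $\delta$. So (1) gives

$$\delta sy\le(1+\delta)c+\delta+\epsilon\big((1+\delta)K+\delta\big)\le2c+3\epsilon t.$$

Since $\delta s=\delta^2t$, this yields $y\le2\delta$. Adding the two bounds proves the lemma. ∎

### 4.4 The Profitable Duplication

*Proof of Theorem 4.1.* Constants in $O(\cdot)$ depend only on $c$. Let $f_j$ be the probability that an honest execution on $G_j$ is legal and has no red node in $B$. Put $\phi_j=1-f_j$.

**Wires keep $B$ off red.** Let $S\subseteq B$. If the outcome on $G_j$ is legal and all of $S$ is red, then all $j|S|$ wires attached to $S$ yield. No edges join different wires, so Lemmas 4.2 and 4.3 give

$$\Pr[\text{legal, and all of }S\text{ is red}]\le\rho^{j|S|}. \tag{4}$$

The same bound holds conditioned on all of $S$ preferring red, since $S$ lies outside the wires. A union bound over single nodes gives

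$$\phi_r\le\epsilon+m\rho^r\le\epsilon+1/m. \tag{5}$$

**Honest utilities.** The nodes of degree $m$ in $G_j$ are exactly $A\cup B$, and $\Gamma_1,\Gamma_2$ have none.

We use the generalized Chernoff bound [15]. If $X_1,\dots,X_m$ are Boolean and $\Pr[X_i=1\text{ for all }i\in S]\le q^{|S|}$ for every $S$, then $\Pr[\sum_iX_i\ge(q+a)m]\le e^{-2a^2m}$ for every $a>0$.

By the conditional form of (4), this applies to $Y_B$ with $q=\rho^j/c$. Take $a=m^{-1/3}$. Since $Y_B>0$ has probability at most $\phi_j$,

$$c\,\mathbb E[Y_B]\le m\rho^j\phi_j+O(m^{2/3}). \tag{6}$$

Let $Z_A$ count the nodes of $A$ that prefer red, so that $\mathbb E|cZ_A-m|\le\sqrt{cm}$. The nodes $a_{j+1},\dots,a_{m-1}$ are adjacent to all of $B$. They contribute to $Y_A$ only on the event that defines $f_j$. Hence

$$c\,\mathbb E[Y_A]\le mf_j+\sqrt{cm}+c(j+1). \tag{7}$$

Define $Z_B$ in the same way. In $G_0$ we have $Y_{A\cup B}\le2+\max\{Z_A,Z_B\}$, and so

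$$c\,\mathbb E[Y_{A\cup B}]\le m+O(\sqrt m). \tag{8}$$

**The deviation.** In deviation $D$, an agent of degree $m$ simulates one wire on each port, with its front toward the real neighbor. It attaches all the backs to one simulated node, in the order of its own ports. All simulated nodes get fresh ids and preferences and follow the protocol. The agent outputs red.

Let $j<r$. If one of $a_{j+1},\dots,a_{m-1}$ uses $D$ in $G_j$, the real and simulated nodes together perform an honest execution on a copy of $G_{j+1}$. The agent's utility is therefore at least $f_{j+1}$. By the symmetry of $G_0$, each of $b_1,\dots,b_{m-1}$ also gets at least $f_1$ there. In every other position we use only $U^D\ge0$.

Let $\Delta_j=\frac1m\sum_{v\in A\cup B}\big(U^D(G_j,v)-U(G_j,v)\big)$. From (3), (6), (7), (8) and $r=O(\log m)$,

$$\begin{aligned}
\Delta_0&\ge1-2\phi_1-O(m^{-1/3}),\\
\Delta_j&\ge(1-\rho^j)\phi_j-\phi_{j+1}-O(m^{-1/3})\qquad(1\le j<r),\\
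\Delta_r&\ge-2.
\end{aligned}$$

We have $\lambda_1(1-\rho)=2\lambda_0$, and $\lambda_j(1-\rho^j)=\lambda_{j-1}$ for $2\le j<r$. So the terms $\phi_1,\dots,\phi_{r-1}$ cancel in the weighted sum. With (5),

$$\sum_{j=0}^r\lambda_j\Delta_j\ \ge\ \frac14-\Lambda\Big(\epsilon+\frac1m\Big)-O(m^{-1/3}\log m).$$

On the other hand, (1) for degree $m$ bounds this sum by $2\epsilon\Lambda(r+1)$. Choosing first $m$ large and then $\epsilon$ small, both as functions of $c$ alone, gives a contradiction. ∎

## 5 How Much Knowledge Is Necessary?

### 5.1 A Factor of Two

Theorems 3.2 and 4.1 show that the interval lengths that guarantee equilibrium for all priors are determined up to a constant factor. For ex post equilibrium with many possible preferences, Theorem 3.2 is tight up to an additive constant.

In networks of size about $2\alpha$, Lemma 4.2 can be applied to only two groups of size $\alpha-1$ at a time. We therefore apply it repeatedly, returning to a network of size about $\alpha$ after each use.

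**Theorem 5.1.** *Let $c\ge1000$, $\alpha\ge7$, $\beta\ge2\alpha+17$ and $\epsilon\le1/2000$. Then Coloring has no ex post $\epsilon$-equilibrium on $[\alpha,\beta]$.*

*Proof.* Suppose it has one. We consider networks with sizes in $[\alpha,\beta]$ in which some nodes are *marked*. Marked nodes prefer red, the others have independent uniform preferences, and all port orders are uniformly random. The ex post inequalities can be averaged over these choices. Put $\eta=3/c+2\epsilon\le1/250$.

**Claim 1.** *For an unmarked node of degree 2, the probability that the outcome is legal and the node is red is at most $\eta$.*

The node can run the protocol with a fresh uniform preference and then output its true preference. Its neighbors' colors are independent of the true preference, so it gets utility at least $1-\epsilon-2/c$. Its honest utility is therefore at least $1-2\epsilon-2/c$. If it is red, then it has utility 0 or it prefers red. This proves the claim.

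For a marked node $u$, let $\psi(G)$ be the probability that the outcome on $G$ is legal and $u$ is red.

**Claim 2.** *Let $\alpha+1\le|G|\le\beta-\alpha+1$. Let $x$ be a marked node whose only neighbors are $u$ and $y$, where $y$ is unmarked, has degree 2 and is not adjacent to $u$. Obtain $G^-$ by deleting $x$ and adding the edge $uy$. Then $\psi(G)\le\psi(G^-)/2+5\eta$.*

Obtain $G^+$ from $G$ by subdividing $xy$ with unmarked nodes $w_1,\dots,w_{\alpha-1}$, listed from $x$. In $G$, agent $x$ can simulate $G^+$ and output red. By Claim 1 for $y$, it gets at least $1-\epsilon-\psi(G^+)-\eta$. Its honest utility is at most $1-\psi(G)$. So

$$\psi(G)\le\psi(G^+)+2\eta.$$

In $G^+$, no edge joins $H_1=\{x,w_1,\dots,w_{\alpha-2}\}$ to $H_2=V(G)\setminus\{u,x\}$. Let $E_i$ say that $H_i$ is properly colored and none of its nodes with an edge leaving $H_i$ is red.

Any environment for $H_1$ can be run by a marked agent that closes $H_1$ into a ring of size $\alpha$. That agent is adjacent and symmetric to $x$, so its honest utility is at most $1/2$. Thus no environment achieves $E_1$ with probability above $1/2+\epsilon$. Any environment for $H_2$ can be run by $u$ in $G^-$. Thus none achieves $E_2$ with probability above $\psi(G^-)+\epsilon$.

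Both conditions hold if the outcome is legal, $u$ is red, and neither $y$ nor $w_{\alpha-2}$ is red. By Claim 1 and Lemma 4.2,

$$\psi(G^+)-2\eta\le(1/2+\epsilon)(\psi(G^-)+\epsilon)\le\psi(G^-)/2+\eta.$$

This proves the claim.

Now let $F_0$ be $K_{3,3}$, with sides $\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$ all marked, plus a path from $a_1$ to $b_1$ with $\alpha-6$ unmarked inner nodes. Obtain $F_j$ by replacing each edge $a_ib$ with $i\le j$ and $b\in B$ by a path $a_i,y,x,b$, where $y$ is a new unmarked node and $x$ is a new marked node. Let $f_j$ be the probability that the outcome on $F_j$ is legal with no red node in $B$.

We have $|F_3|=\alpha+18\le\beta-\alpha+1$. Apply Claim 2 three times with $u\in B$. It shows that the outcome on $F_3$ is legal with $u$ red with probability at most $1/8+9\eta$. Hence

$$f_3\ge5/8-27\eta-\epsilon.$$

For $j=1,2$, agent $a_{j+1}$ has honest utility at most $f_j$ in $F_j$, and gets at least $f_{j+1}$ by simulating $F_{j+1}$. So $f_3\le f_1+2\epsilon$. In $F_0$, agent $a_1$ has honest utility at most $1/2$, by symmetry with $b_1$. By simulating $F_1$ it gets at least $f_1-\eta$, where Claim 1 accounts for its neighbor on the path. Hence $f_3\le1/2+\eta+3\epsilon$.

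Together these give $1/8\le28\eta+4\epsilon\le30\eta\le0.12$, a contradiction. ∎

### 5.2 Cryptography in Place of Knowledge

Now all agents receive a security parameter $\kappa$. Honest executions take time polynomial in $\kappa$ and $n$, and ids have length polynomial in $\kappa$. Deviations are circuit families of size polynomial in $\kappa$. For each such family, the equilibrium conditions are required for all sufficiently large $\kappa$. One-way functions are likewise required to resist polynomial-size circuits.

**Theorem 5.2.** *Fix $c\ge1$.*

*(a) If one-way functions exist, there is a polynomial-time Coloring protocol that uses no information about $n$ and whose honest outcome is always legal. In networks of size polynomial in $\kappa$, for every vector of preferences, each polynomial-size deviation has negligible gain.*

*(b) Fix $\mu$ and $\epsilon$ as constructed for Theorem 4.1. If some polynomial-time protocol is an $\epsilon$-equilibrium for $\mu$ against polynomial-size deviations, then one-way functions exist. The same follows from any protocol as in (a).*

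*Proof of (a).* One-way functions give a commitment scheme in which the receiver sends a string and the sender replies with a commitment [17]. It is statistically binding when the string is uniform, and computationally hiding for every string.

Use Algorithm 2 without the size test. Number the nodes of $G'$ by id, and replace step 2 by the following. Messages are relayed along paths of $G'$, with $N$ rounds for each turn.

1. Each agent sends a uniform receiver string to every other agent.
2. For $i=1,\dots,N$ in turn, agent $i$ picks $\xi_i\in\mathbb Z_{N!}$, uniform up to negligible error, and commits to it to every other agent.
3. For $i=N,\dots,1$ in turn, agent $i$ opens its commitments. A receiver aborts on a bad opening.
4. Each agent computes $\pi=\sum_i\xi_i$ and compares it.

Claim 2 in the proof of Theorem 3.2 places no bound on $N$. So it suffices to prove Claim 1 there, up to negligible error, for the efficiently decidable set $\mathcal E$ of orders in which no node of $S$ wins.

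Fix an honest agent $h$, and fix the history up to the moment before it commits. Except with negligible probability over this history, each commitment that $h$ has received can be opened to at most one value. Treat the history and these values $\xi_i$, $i<h$, as non-uniform advice.

The values $\xi_i$ with $i>h$ are opened to $h$ before $h$ opens anything. Hence a polynomial-size circuit, given $\xi_h$ and $h$'s commitments, can simulate the execution until those openings and test whether they are valid and $\sum_i\xi_i\in\mathcal E$. By hiding, replacing $h$'s commitments with commitments to 0 changes the acceptance probability negligibly. After the replacement $\xi_h$ is independent of the other values, so that probability is at most $|\mathcal E|/N!$ plus a negligible term. If no honest agent aborts, they all hold the sum computed by $h$. ∎

*Proof of (b).* Assume that one-way functions do not exist. We use the theorem of Impagliazzo and Luby [16]. Under this assumption, for every polynomial-time function $F$ on strings of length polynomial in $\kappa$ and every polynomial $q$, there is a polynomial-size randomized inverter $I$ with the following property. For infinitely many $\kappa$, the pairs $(x,F(x))$ and $(I(F(x)),F(x))$, with $x$ uniform, are within total variation distance $1/q(\kappa)$.

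The proof of Theorem 4.1 uses Lemma 4.2 only to obtain (4) and its conditional form. These concern finitely many experiments $e$, each with $k_e$ wires and the event $E_e$ that all of them yield. Let $F$ take an experiment $e$, an index $i$ and the randomness of the whole network. Let it return $e$, $i$, the first $i$ moves and the indicator of $E_e$. Choose $q$ large, and consider only those $\kappa$ for which the inverter works.

Suppose that $\Pr[E_e]>\rho^{k_e}$ for some $e$. Generate moves one at a time by inverting $F$ on the current prefix with indicator 1, and reading the next move off the preimage. This defines a distribution $\tilde Q$ whose conditional rules can be sampled efficiently. There are polynomially many moves, and $\Pr[E_e]$ is bounded below by a constant. A hybrid argument over the moves therefore puts $\tilde Q$ within $1/\kappa$ of $Q=P(\cdot\mid E_e)$.

The environments in the proof of Lemma 4.2 now have polynomial size. By (2), one of them makes a wire yield with probability at least $\rho(1-1/\kappa)^2$, which exceeds $1-11\delta$ for large $\kappa$. Then one of the two deviations in Lemma 4.3, which also have polynomial size, gains more than $\epsilon$. This can happen for only finitely many $\kappa$.

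So (4) and its conditional form hold for infinitely many $\kappa$. For all large such $\kappa$, Section 4.4 shows that the polynomial-time deviation $D$ gains more than $\epsilon$, a contradiction.

The argument uses correctness and incentives in only finitely many networks, so it applies equally to a protocol as in (a). ∎

## 6 Discussion

Coloring does not ask for agreement or fairness. Yet, when there are many possible preferences, an ex post equilibrium for it needs the same factor-two estimate of $n$ that appears for Knowledge Sharing on rings in [1]. The difficulty is not in choosing a rule for allocating colors, since under a trusted random order duplication never helps. It is in generating that order. Without the estimate or cryptography, separated parts of the network must protect themselves separately, and a cheater can multiply their protections against its own neighbors.

Several questions remain.

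1. The prior in Theorem 4.1 is specially constructed, including its port numbers. Which priors on networks, beyond those covered by Theorems 3.1 and 3.2, admit an equilibrium?
2. Can $C$ in Theorem 4.1 be brought close to 2? Does Theorem 5.1 hold for every $c$, and already at $\beta=2\alpha$?
3. Step 2 of Algorithm 2 uses exponential communication. How few rounds and bits suffice for an exact equilibrium when $\beta\le2\alpha-1$?
4. Which other locally checkable problems need knowledge of $n$ when the agents are rational?
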